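# THE INTERPOLATION DIMENSION OF DEEP NETWORKS AND GAUSSIAN MIXTURES CAN APPROACH TWICE THE PARAMETER COUNT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The interpolation dimension $f$ of a family of posteriors is the least number of points whose values determine every member. It is the coefficient of $\log(1/\epsilon)$ in a rate-distortion bound for supervised learning, and it is expected to equal the number $b$ of parameters. Analytic families satisfy $f\le 2b+1$, and we show that standard models nearly attain this ceiling. For a fully connected tanh network with $d$ inputs, $u$ hidden units and hidden widths at least 10, every interpolation set in general position has at least $2b-38u-16d$ points. For arbitrary sets the same holds with the first-layer weights left out of $b$. If $d$ and all hidden widths equal $2^i+1$, then $f\ge 2b-6u$. For two classes that are mirror-image mixtures of $k$ spherical Gaussians with known common variance, $(2k-1)d\le f\le(2k-1)(d+1)$. With Gaussian priors and network inputs, no bound of this form for these models can have a coefficient above $b$.

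*Index Terms*—Supervised Learning; Rate-Distortion Theory; Interpolation Dimension; Neural Networks; Gaussian Mixtures.

## 1. INTRODUCTION

A parametric model for binary classification assigns to each data point a posterior probability for its label. A basic measure of the model's complexity is the number of fixed points at which this function must be known before it is determined everywhere.

Nokleby, Beirami and Calderbank call this number the interpolation dimension $f$ and build a rate-distortion framework for learning on it [1,2]. Their bound asks the training set to carry an entropy term plus $f\log(1/\epsilon)$ nats if the posterior is to be learned within total variation $\epsilon$. They expect $f$ to equal the number $b$ of parameters, while noting that counterexamples can be constructed. Equality holds in their Gaussian example.

Sontag proved that $2b+1$ generic points suffice for any analytic family, and he built a special family that needs them all [3]. Later work treats sums of ridge functions [4] and the sampling of deep tanh networks [5]. The lower bounds in [4] equal the parameter count and leave a factor of two open. That factor is known to be needed in phase retrieval, which concerns a single quadratic unit [6,7]. For deep networks and Gaussian mixture posteriors we know of no published lower bound above $b$. The memorization theorems [8,9] fit about half as many generic points as there are weights in one layer, so even doubling them does not pass $b$.

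In this paper we show that the factor of two is needed for deep tanh networks. The main result counts nearly every parameter twice, at any depth and any widths of at least 10, for sets in general position. For arbitrary sets it does the same for the parameters after the first layer. A second, topological argument covers arbitrary sets and all layers together, under a divisibility condition on the widths.

This limits how far the framework can be taken. When $f>b$ its entropy term is $-\infty$, and under mild regularity no finite constant can replace that term. We illustrate the effect on the Gaussian classifier of [1]. In any dimension $d\ge2$, giving each class a second component already makes $f>b$.

## 2. PRELIMINARIES

### 2.1. Background Review

Let $(X,Y)\in\mathbb R^d\times\{0,1\}$ have law $p_\theta$, where $\theta\in\mathbb R^b$ is drawn from a prior. Write $W(x;\theta)=p_\theta(Y=0\mid X=x)$. A learning rule maps $n$ samples $Z^n$ to an estimate $\hat W$, with loss $\mathrm{TV}=2E|W(X;\theta)-\hat W(X;Z^n)|$. Logarithms are natural.

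**Definition 1 (interpolation set/dimension [1]).** A countable set $S\subset\mathbb R^d$ is an *interpolation set* if any two posteriors in the family that agree on $S$ agree everywhere. The *interpolation dimension* $f$ is the least size of such a set.

The necessary condition for $\mathrm{TV}\le\epsilon$ stated in [1] is

$$I(Z^n;\theta)\ \ge\ h(\{W(x;\theta)\}_{x\in S})+f\log(1/\epsilon),\tag{1}$$

where $S$ is a smallest interpolation set and $h$ is differential entropy. Upper bounds on $f$ come from the following form of Sontag's theorem.

**Theorem 1 ([3]; see also [4]).** *Let $\Omega\subset\mathbb R^p$ be open and let $F:\mathbb R^d\times\Omega\to\mathbb R$ be analytic. For almost every $(x_1,\dots,x_{p+1})$, each $\omega$ with $F(x_i,\omega)=0$ for all $i$ has $F(\cdot,\omega)\equiv0$.*

**Proof.** Suppose $F(\cdot,\omega)\not\equiv0$ vanishes at every $x_i$. For each $i$, some partial derivative $F_i$ of $F$ in $x$, possibly $F$ itself, has $F_i(x_i,\omega)=0$ and $\nabla_xF_i(x_i,\omega)\ne0$. For each of the countably many choices of derivatives, these conditions define a manifold of dimension $d(p+1)-1$. Its projection to $(\mathbb R^d)^{p+1}$ is null. ∎

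Taking $F=W(x;\theta)-W(x;\theta')$ gives $f\le2b+1$ for analytic families.

Besides the Brouwer and Borsuk–Ulam theorems, we use two classical results.

*Ax's theorem* [10]. Let $y_1,\dots,y_r\in\mathbb C[[x_1,\dots,x_d]]$ have zero constant terms and be linearly independent over $\mathbb Q$. Then $\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+\operatorname{rank}(\partial y_i/\partial x_j)$ over $\mathbb C$.

*The projective bundle theorem* [11]. Take cohomology mod 2. Let $\xi$ be a real vector bundle of rank $a+1$ over a closed manifold $B$, with total Stiefel–Whitney class $w(\xi)$, and put $\bar w(\xi)=w(\xi)^{-1}$. Let $\chi$ be the first Stiefel–Whitney class of the tautological line over the projective bundle $P(\xi)$. Then $H^*(P(\xi))$ is free over $H^*(B)$ on $1,\chi,\dots,\chi^a$, and $\sum_iw_i(\xi)\chi^{a+1-i}=0$. Consequently, the map $\pi_*$ that extracts the coefficient of $\chi^a$ satisfies

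$$\pi_*(\chi^{a+i})=\bar w_i(\xi),\tag{2}$$

where $\bar w_i=0$ for $i<0$.

### 2.2. Problem Setup

Let $s(z)=1/(1+e^{-z})$. We take $W(x;\theta)=s(g(x;\theta))$, where $g$ is a fully connected tanh network with input dimension $d_0=d$, hidden widths $d_1,\dots,d_L$ and one affine output. All weights and biases are free. The numbers of hidden units and parameters are

$$u=\sum_{l=1}^Ld_l,\qquad b=\sum_{l=1}^L(d_{l-1}+1)d_l+d_L+1.$$

Two posteriors agree at a point exactly when the two networks do. Since $s(z)=(1+\tanh(z/2))/2$, hidden units with activation $s$ give the same family.

A set is in *general position* if every subset of at most $d+1$ points is affinely independent. Independent draws from a density have this property almost surely.

## 3. BOUNDS ON THE INTERPOLATION DIMENSION

We begin with the main result. Its proof borrows three ideas from work on memorization: giving each layer its own share of the points [12], correcting an approximate saturated solution to an exact one [13], and linearizing about a cancelling configuration, as in [8]. In [8] the cancellation uses a second copy of every unit. Here it uses a constant number of extra units.

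**Theorem 2.** *Let $L\ge2$, $d_1,\dots,d_L\ge10$ and $1\le m\le d+1$. Let $S$ be an interpolation set in which every subset of at most $m$ points is affinely independent. Then*

$$|S|\ \ge\ 2m(d_1-8)+2\sum_{l=2}^L(d_{l-1}-10)(d_l-8).\tag{3}$$

*In particular, $f\ge2(b-dd_1)-38u$, and every interpolation set in general position has at least $2b-38u-16d$ points.*

**Proof.** We use the activation $s$. Put $p_l=d_l-8$ and $m_1=m$. For $l\ge2$, let $m_l$ be the largest odd integer less than $p_{l-1}$. Then $N=2\sum_lp_lm_l$ is at least the right side of (3).

Suppose $|S|<N$. Add generic points to obtain a set $T\supset S$ of size $N$ with the same independence property, and let $Q=[-1,1]^T$. We will construct $\theta(y)$ and $\theta'(y)$, continuous in $y\in Q$, such that

$$F(y)=\big(g(x;\theta(y))-g(x;\theta'(y))\big)_{x\in T}\quad\text{satisfies}\quad\|F(y)-y\|_\infty\le\tfrac12.\tag{4}$$

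This suffices. Let $y^*$ equal $0$ on $S$ and $1/2$ on $T\setminus S$. The map $y\mapsto y^*+y-F(y)$ sends $Q$ into itself, so it has a fixed point. There $F(y)=y^*$, and the two networks agree on $S$ but not on $T$, a contradiction.

*Layout.* Order $T$ by a linear function $t_0$ that is injective on it. Cut $T$ into consecutive segments $T_1,\dots,T_L$, and cut $T_l$ into $2p_l$ consecutive blocks of $m_l$ points.

In each network, layer $l$ has $p_l$ *working* units and eight *service* units. Number the working units $1,\dots,p_l$ in the first network and $p_l+1,\dots,2p_l$ in the second. One service unit computes $t_l=s(t_{l-1})$, which preserves the order of $T$.

Put $\delta=1/(4L)$. Layer by layer we construct functions $C_l(x,y)$ such that, for all $y\in Q$,

$$|C_1+\dots+C_l-y_x|<\delta\ \text{ on }T_l,\qquad|C_l|<\delta\ \text{ on }T_1\cup\dots\cup T_{l-1}.\tag{5}$$

For $l<L$ we also maintain the following property in each network.

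$(\mathrm P_l)$ Let $\phi(x)$ be the vector of outputs of that network's first $m_{l+1}+1$ working units in layer $l$. Then $\det[\phi(x_0),\dots,\phi(x_{m_{l+1}})]$ is nonzero and has the same sign for all increasing tuples in $T_{l+1}$ and all $y\in Q$.

All limits below are uniform in $y$, because $Q$ is compact and $T$ is finite.

*The first layer.* Let $\zeta=e^{\lambda t_0}$. For each $j\le2p_1$, choose $m$ affine functions that are linearly independent on block $j$ of $T_1$, and let $\ell_j$ range over their span. Consider the square linear system

$$\sum_{j=1}^{2p_1}\zeta(x)^j\ell_j(x)=y_x,\qquad x\in T_1.$$

Laplace expansion writes its determinant as a sum over ordered partitions $(A_j)$ of $T_1$ into sets of size $m$. Each term is a constant times $\exp(\lambda\sum_jj\sum_{x\in A_j}t_0(x))$. The exponent is uniquely largest when $A_j$ is block $j$, and that term is nonzero. Fix $\lambda>0$ so large that the system is invertible. Its solution $(\ell_j)$ is linear in $y$.

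For $0\le j\le2p_1$ put $z_j=j\lambda t_0+\eta(\ell_1+\dots+\ell_j)$, an affine function of $x$. As $\eta\to0$,

$$\frac1\eta\sum_{j=1}^{2p_1}\big(e^{z_j}-\zeta e^{z_{j-1}}\big)\ \longrightarrow\ \sum_{j=1}^{2p_1}\zeta^j\ell_j.\tag{6}$$

Let working unit $j$ be $s(z_j-R)$. Define $C_1$ as the left side of (6) with every exponential $e^z$, including $\zeta$, replaced by $e^Rs(z-R)$. Taking $\eta$ small and then $R$ large gives (5). It also gives $(\mathrm P_1)$, because $e^R\phi$ approaches a vector of consecutive powers of $\zeta$, whose determinants are positive by Vandermonde's formula.

Assign the terms $j\le p_1$ of $C_1$ to the first network and the others to the second. Each network uses one service unit for $\zeta$ and one for $z_0$ or $z_{p_1}$, respectively. Its share of $C_1$ is a linear combination of its first-layer units plus a single product of two such combinations.

*Layer $l\ge2$.* On $T_l$ put $\rho=y_x-C_1-\dots-C_{l-1}$, and fix $A>4\max|\rho|$. For working unit $j$, let $\phi$ be the vector in $(\mathrm P_{l-1})$ for its own network. The vectors $\phi(x)$ on block $j$ of $T_l$ are linearly independent. Hence there is a weight vector $v_j$ with

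$$s(v_j\cdot\phi(x))=\tfrac12+(-1)^{j-1}\rho/A\quad\text{on block }j,$$

and the choice of least norm is continuous in $y$.

Let $\nu_j(x)$ be the determinant whose columns are $\phi(x)$ followed by the values of $\phi$ on block $j$. It is linear in $\phi(x)$ and vanishes on block $j$. Since $m_l$ is odd, $(\mathrm P_{l-1})$ shows that it has one strict sign on the earlier blocks of $T_l$ and the opposite sign on the later ones. Negate it if necessary so that it is positive on the later ones.

As $M\to\infty$, the value of $s(v_j\cdot\phi+M\nu_j)$ on block $i$ tends to $1$ if $j<i$ and to $0$ if $j>i$. The sum $\sum_{j<i}(-1)^{j-1}$ is $0$ for odd $i$ and $1$ for even $i$. Therefore

$$A\Big(\sum_j(-1)^{j-1}s(v_j\cdot\phi+M\nu_j)-\tfrac12\Big)\longrightarrow\rho\quad\text{on }T_l.$$

Fix $M$ so that the error is below $\delta/2$.

We next control these units outside $T_l$. Write $t=t_{l-2}$. Choose $\tau^-<\tau^+<\tau$ so that $t<\tau^-$ at points of $T$ before $T_l$, $t\in(\tau^-,\tau^+)$ on $T_l$, and $t\in(\tau^+,\tau)$ after $T_l$. With a new scale $\lambda$, two service units in layer $l-1$ of each network supply

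$$\gamma=s(\lambda(\tau^--t)),\qquad r=e^{\lambda(\tau-\tau^+)}s(\lambda(t-\tau)).$$

As $\lambda\to\infty$, we have $\gamma\to1$ before $T_l$ and $\lambda\gamma\to0$ on the rest of $T$. Also $r=(1+o(1))e^{\lambda(t-\tau^+)}$. Thus $r\to0$ on $T_l$, while on $T_{l+1}$ both $r$ and its successive differences tend to infinity.

Give working unit $j$ the input $z_j=v_j\cdot\phi+M\nu_j-\lambda\gamma-jr$, and define

$$C_l=A\Big(\sum_j(-1)^{j-1}s(z_j)-\frac{1-\gamma}2\Big).$$

For large $\lambda$, both parts of (5) hold. On $T_{l+1}$ we have $s(z_j)=\exp(-jr+O(1))$. In each determinant of $(\mathrm P_l)$, the term pairing increasing $j$ with decreasing $r$ therefore dominates all others. So $(\mathrm P_l)$ also holds for large $\lambda$.

*The output.* By (5), $\sum_lC_l$ is within $1/4$ of $y_x$ on $T$. Write it as $G-G'$, where $G$ involves only units of the first network and $G'$ only units of the second. Each is an affine combination of units plus one product. As $\varepsilon\to0$,

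$$\frac{s(1+\varepsilon a)+s(1-\varepsilon a)-2s(1)}{\varepsilon^2s''(1)}\to a^2,\qquad\frac{4s(\varepsilon a)-2}{\varepsilon}\to a,$$

uniformly for bounded $a$. By the first limit and polarization, four service units in layer 2 approximate the product. By the second, one service unit per layer carries the running sum to the output. These units affect nothing chosen earlier, so the outputs can be brought within $1/8$ of $G$ and $G'$. No layer uses more than eight service units. This proves (4), and hence (3).

Finally, for $m=d+1$, half the right side of (3) falls short of $b$ by

$$8d+9+d_L+\sum_{l=2}^L(8d_{l-1}+11d_l-80)\le8d+19u.$$

Every set satisfies the hypothesis with $m=1$, which adds $d(d_1-8)$ to the shortfall. ∎

Theorems 1 and 2 determine, up to $O(u+d)$, how many random points are needed to form an interpolation set. They also give $f=(2-o(1))b$ whenever $u+dd_1=o(b)$. An example is fixed input dimension with two or more hidden layers of equal, growing width.

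To count the first layer for arbitrary sets, we need to know when units are linearly independent. Let $V_0$ be the space of linear forms on $\mathbb R^d$, and let $V_l=\operatorname{span}\{\tanh g:g\in V_{l-1}\}$. The next lemma is an identifiability statement of the kind established in [14,15]. We include a short proof.

**Lemma 1.** *If $g_1,\dots,g_m\in V_{l-1}$ are nonzero and distinct up to sign, then $\tanh g_1,\dots,\tanh g_m$ are linearly independent.*

**Proof.** Unfolding the definition of $V_{l-1}$ gives a finite set $\Gamma\subset V_0\cup\dots\cup V_{l-1}$ that contains the coordinates and the $g_j$, and in which each member is a linear combination of coordinates and functions $\tanh\gamma$ with $\gamma\in\Gamma$. Let $y_1,\dots,y_r$ be a $\mathbb Z$-basis of the additive group generated by $\Gamma$.

The $y_i$ vanish at $0$ and lie in the field $\mathbb C(x_1,\dots,x_d,e^{y_1},\dots,e^{y_r})$. Their Jacobian has rank $d$, since the coordinates are integer combinations of them. By Ax's theorem this field has transcendence degree $r+d$. So the $e^{y_i}$ are algebraically independent.

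Write $g_j=\alpha_j\cdot y$, with $\alpha_j\in\mathbb Z^r$ nonzero and distinct up to sign. A relation $\sum_jc_j\tanh g_j=0$ is then an identity of rational functions in the $e^{y_i}$. Substituting $e^{\beta_it}$ for $e^{y_i}$, with generic real $\beta$, gives $\sum_jc_j\tanh(a_jt)=0$ with the $|a_j|$ distinct and positive. If some $c_j\ne0$, take such a term with the largest $|a_j|$. Its pole at $t=\mathrm i\pi/(2a_j)$ is not cancelled, a contradiction. ∎

The obstruction in the next proof is a dual Stiefel–Whitney class, as in the theory of $k$-regular maps [16,17]. The new step is to carry a nonzero top class through every layer.

**Theorem 3.** *Let $L\ge1$. Choose integers $1\le q_l\le d_l-1$ for $0\le l\le L$ such that, for each $l\ge2$, $q_l$ is a power of two (possibly 1) dividing $q_{l-2}$. Then*

$$f\ \ge\ 2\Big(\sum_{l=1}^Lq_{l-1}q_l+q_L+1\Big).\tag{7}$$

*In particular, $f\ge2b-6u$ if $d=d_1=\dots=d_L=2^i+1$.*

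**Proof.** Put $q_{L+1}=1$ and $D_l=\sum_{i=1}^lq_{i-1}q_i$. Each product $q_iq_{i+1}$ divides the preceding one, so

$$q_lq_{l+1}\mid D_l\qquad(1\le l\le L).\tag{8}$$

We build closed manifolds $B_l$ of dimension $D_l$, carrying bundles $\xi_l$ of rank $q_l+1$ whose fibers are subspaces of $V_l$. Functions are normed in $L^2$ of the unit ball. Let $B_0$ be a point, let $\xi_0$ be spanned by the first $q_0+1$ coordinates, and let $e_0$ be the first coordinate.

Let $B_l$ be the fiber product of $q_l$ copies of $P(\xi_{l-1})$ over $B_{l-1}$. A point of $B_l$ specifies $q_l$ lines in one fiber of $\xi_{l-1}$. Take unit vectors $g_1,\dots,g_{q_l}$ on these lines, and put $g_0=e_{l-1}/\|e_{l-1}\|$. With $r_j=j+1$, define the fiber of $\xi_l$ to be

$$\operatorname{span}\{\tanh(r_jg_j):0\le j\le q_l\},$$

and set $e_l=\tanh(r_0g_0)$. The functions $r_jg_j$ have distinct norms, so by Lemma 1 this fiber has dimension $q_l+1$.

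Since tanh is odd, the map $cg_j\mapsto c\tanh(r_jg_j)$ does not depend on the sign chosen for $g_j$. It identifies $\xi_l$ with the sum of a trivial line and the $q_l$ tautological lines. Hence $w(\xi_l)=\prod_{j=1}^{q_l}(1+\chi_j)$, where $\chi_j$ is the class of the $j$th line. Every vector in $\xi_L$ is a function computed by our architecture.

We claim that $\bar w(\xi_l)^{q_{l+1}}$ has a nonzero component in degree $D_l$, for $1\le l\le L$. Write $a=q_{l-1}$, $q=q_l$ and $c=q_{l+1}$. Since $c$ is a power of two, $(1+\chi)^{-c}=\sum_{i\ge0}\chi^{ci}$. Applying (2) to each of the $q$ factors gives

$$\pi_*\big(\bar w(\xi_l)^c\big)=\Big(\sum_{i\ge0:\ c\,\mid\,a+i}\bar w_i(\xi_{l-1})\Big)^q,\tag{9}$$

where $\pi_*$ now lowers degree by $aq$.

For $l=1$ the base is a point, and (9) equals $1$ because $q_2\mid q_0$. For $l\ge2$, $q$ is a power of two, so raising to the $q$th power is additive. The induction hypothesis then says that $\bar w_i(\xi_{l-1})^q\ne0$ for $i=D_{l-1}/q$. This term occurs in (9), because $c$ divides $a+i=D_l/q$ by (8). It is the only term of degree $D_{l-1}$, which proves the claim. In particular, $\bar w_{D_L}(\xi_L)\ne0$.

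Repeat the construction with radii $r_j=j+3/2$ to obtain $\xi'_L$ over $B'_L$. The bundle $\xi=\xi_L\times\xi'_L$ over $B_L\times B'_L$ has rank $2(q_L+1)$, and $\bar w_{2D_L}(\xi)\ne0$ by the Künneth formula.

Let $S$ be a finite interpolation set, and map $(g,g')\in\xi$ to $(g-g')|_S\in\mathbb R^S$. If the image is zero, then $g=g'$ everywhere. The radii in the two last layers are all distinct, so Lemma 1 forces $g=g'=0$. Thus $\xi$ embeds in a trivial bundle of rank $|S|$. Its complement has total class $\bar w(\xi)$, and so has rank at least $2D_L$. This is (7).

If all $d_l$ equal $2^i+1$, take $q_l=2^i$. The bracket in (7) is then $b-3u+L-1$. ∎

For $L=1$ there is no divisibility condition, and (7) gives $f\ge2b-4u-2d$ when $d,d_1\ge2$. The same proof with $q_0=0$ covers $d=1$. The two final assertions of Theorem 2 therefore hold for one hidden layer as well. For the 784–300–100–1 architecture, which has $b=265{,}701$, the choice $(q_0,q_1,q_2)=(768,299,64)$ gives $f\ge497{,}666$.

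One case remains open. For general widths and sets not in general position, we can count the first layer twice (take $q_l=1$ for $l\ge2$), or the later layers twice (Theorem 2), but we have not shown that the two counts add.

We now return to the bound (1). The next theorem combines standard estimates [18,19].

**Theorem 4.** *Suppose that $W$ is smooth in $\theta$, that $E\|\theta\|^2<\infty$, and that $\mathrm{KL}(p_\theta\|p_{\theta'})\le K(\theta)\|\theta-\theta'\|^2$ whenever $\|\theta-\theta'\|_\infty\le1$, where $EK(\theta)<\infty$. If $b<f<\infty$, the entropy term in (1) is $-\infty$. Moreover, there are learning rules with $\mathrm{TV}\le\epsilon_n\to0$ and*

$$I(Z^n;\theta)\le(b+o(1))\log(1/\epsilon_n).$$

**Proof.** A smooth image of $\mathbb R^b$ in $\mathbb R^f$ is null when $f>b$, which gives the first claim.

Let $\theta_n$ be $\theta$ rounded to the grid $n^{-1/2}\mathbb Z^b$. The moment condition gives $H(\theta_n)\le\frac b2\log n+O(1)$. Hence, for a constant $C$,

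$$I(Z^n;\theta)\le H(\theta_n)+nE\,\mathrm{KL}(p_\theta\|p_{\theta_n})\le\tfrac b2\log n+C.$$

Take $\hat W=\Pr(Y=0\mid X,Z^n)$. The increments $I(\theta;Z_{n+1}\mid Z^n)$ are nonincreasing, so Pinsker's and Jensen's inequalities give

$$\mathrm{TV}^2\le2I(\theta;Y\mid X,Z^n)\le2I(Z^n;\theta)/n.$$

Now set $\epsilon_n^2=(b\log n+2C)/n$. ∎

The hypotheses hold for our networks when $X$ and $\theta$ are independent Gaussians. Indeed, the divergence between labels with log-odds $g$ and $g'$ is at most $(g-g')^2/8$, and $\nabla_\theta g$ grows polynomially in $(x,\theta)$. No necessary condition of the form $I(Z^n;\theta)\ge\kappa\log(1/\epsilon)-O(1)$ can then have $\kappa>b$. For the networks above with $f=(2-o(1))b$, asymptotically half of the penalty in (1) must be given up.

**Remark.** The factor of two comes from requiring $S$ to work for every $\theta$. Fixing $\theta$ in Theorem 1 and applying Fubini's theorem gives the familiar fact that $b+1$ generic points determine the posterior for almost every $\theta$ under the prior. This suggests that the almost-sure notion is the one suited to a Bayesian bound.

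## 4. APPLICATION: A BINARY GAUSSIAN MIXTURE CLASSIFIER

Let the labels be equally likely, let $\sigma^2>0$ be known, and take

$$p_\theta(X\mid Y=0)=\sum_{j=1}^k\pi_j\,\mathcal N(\mu_j,\sigma^2I),\qquad p_\theta(X\mid Y=1)=\sum_{j=1}^k\pi_j\,\mathcal N(-\mu_j,\sigma^2I).$$

The parameters are the means and the numbers $\log(\pi_j/\pi_1)$ for $j\ge2$, so $b=k(d+1)-1$. The example in [1] is the case $k=1$, where $f=b=d$.

**Theorem 5.** *For all $k,d\ge1$,*

$$(2k-1)d\ \le\ f\ \le\ (2k-1)(d+1).$$

**Proof.** Rescale so that $\sigma=1$. The log-odds are

$$g_\alpha(x)=\log M_\alpha(x)-\log M_\alpha(-x),\qquad M_\alpha(x)=\int e^{\mu\cdot x}\,\alpha(d\mu),$$

where $\alpha=\sum_j\pi_je^{-\|\mu_j\|^2/2}\delta_{\mu_j}$. Means may coincide. So, up to a scale factor that does not affect $g_\alpha$, the measure $\alpha$ ranges over all nonzero positive measures with at most $k$ atoms. Writing $\check\beta$ for the reflection of $\beta$, we have

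$$g_\alpha(x)=g_\beta(x)\iff M_{\alpha*\check\beta}(x)=M_{\alpha*\check\beta}(-x).\tag{10}$$

Condition (10) is unchanged if we scale either measure or translate both by the same vector. We may thus give one atom of each measure weight 1 and put one atom of $\beta$ at the origin. This leaves $p=(2k-1)d+2k-2$ parameters, and Theorem 1 gives the upper bound.

For the lower bound, consider $v=(v_0,\dots,v_{2k-2})\in(\mathbb R^d)^{2k-1}$ with $\sum_j\|v_j\|=1/2$. These vectors form a centrally symmetric sphere of dimension $(2k-1)d-1$. For $j\ge1$, let $\omega_j$ be a point mass of weight $\|v_j\|$ at $3^jv_j/\|v_j\|$, with $\omega_j=0$ if $v_j=0$. Define

$$\alpha_v=\delta_{v_0}*\Big(\delta_0+\sum_{j=1}^{k-1}\omega_j\Big),\qquad\check\beta_v=\delta_0+\sum_{j=k}^{2k-2}\omega_j.$$

Negating $v$ reflects both measures. Hence $g_{\alpha_v}(x)-g_{\beta_v}(x)$ is odd in $v$, and it is also continuous in $v$. If $|S|<(2k-1)d$, the Borsuk–Ulam theorem gives a $v$ for which it vanishes on $S$.

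Suppose it vanished everywhere. By (10) and the linear independence of exponentials, $\alpha_v*\check\beta_v$ would be symmetric about the origin. This measure has mass at least 1 at $v_0$ and total mass at most $(5/4)^2<2$, so symmetry forces $v_0=0$.

Let $j\ge1$ be the least index with $v_j\ne0$. The convolution has an atom at $3^jv_j/\|v_j\|$. Every other nonzero atom has norm $3^i$ with $i>j$, or norm at least $3^{i'}-3^i$ with $i'>i\ge j$. In both cases the norm exceeds $3^j$. So there is no atom at $-3^jv_j/\|v_j\|$, contradicting symmetry. Hence $S$ is not an interpolation set. ∎

The lower bound is exact for $k=1$. In general it gives $f-b\ge(k-1)(d-1)$, and $f/b\to2$ as $k$ and $d$ both grow.

Theorem 4 applies under any Gaussian prior. Revealing the mixture component bounds $\mathrm{KL}(p_\theta\|p_{\theta'})$ by $\mathrm{KL}(\pi\|\pi')+\max_j\|\mu_j-\mu_j'\|^2/(2\sigma^2)$, which is $O(\|\theta-\theta'\|^2)$. For every $k\ge2$ and $d\ge2$, the bound (1) is therefore vacuous, and no finite constant in place of its entropy term makes it valid.
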